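# Sequent calculi for first-order logics of partial predicates with infinite renominations, block quantifiers and equality: completeness and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the first-order logic of partial quasiary predicates with predicate complement by four means of expression: infinite renominations, quantifiers over total assignments to infinite sets of names, quantifiers over partial assignments to such sets, and equality. The set of names is countable, and infinitely many names are essential. For eleven of the sixteen resulting languages, labelled sequent calculi with finite derivations are proved sound and complete for finite sequents, for all eight logical consequence relations. For the other five languages, no calculus definable in second-order arithmetic is sound and complete. We also determine when completeness extends to countable sequents, and when consequence between finite sets of Presburger-presented formulas is recursively enumerable.

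**Key words:** logic, partial predicate, renomination, logical consequence, sequent calculus, soundness, completeness.

## Introduction

A quasiary predicate is a partial predicate on partial assignments of values to names. Such predicates describe conditions on program states. Nikitchenko, O. Shkilniak and S. Shkilniak [1] proved soundness and completeness of sequent calculi for their pure first-order logics with extended renominations and predicate complement. Irrefutability in the presence of the complement was treated in [2], and calculi with equality were later given in [3].

In these logics a composition changes only finitely many names. This excludes popping an unbounded stack, deleting all names outside a given scope, and quantifying over a whole array or state. The aim of this paper is to find how far the completeness theorem of [1] extends to such operations. We consider the languages $L(X)$, where $X$ is a set of the following features:

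- $\mathsf I$: arbitrary, possibly infinite, renominations;
- $\mathsf B$: block quantifiers, over total assignments to an arbitrary set of names;
- $\mathsf D$: data quantifiers, over partial assignments to an arbitrary set of names;
- $\mathsf{Eq}$: equality.

The language of [1] is $L(\varnothing)$. For countably many names, infinitely many of them essential, we prove the following for each of the eight consequence relations.

| Sequents | Derivations | Completeness holds for | For every other $X$ |
|---|---|---|---|
| finite | finite | $X\subseteq\{\mathsf I,\mathsf{Eq}\}$, $X\subseteq\{\mathsf I,\mathsf B\}$, $X\subseteq\{\mathsf B,\mathsf D,\mathsf{Eq}\}$ | no calculus definable in second-order arithmetic suffices |
| countable | well-founded, with an $\omega$-rule | $X\subseteq\{\mathsf I,\mathsf{Eq}\}$, $X\subseteq\{\mathsf I,\mathsf B\}$ | the same |
| countable | finite | $X\subseteq\{\mathsf{Eq}\}$ | compactness fails |
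| finite, Presburger-presented, all names essential | finite, decidably checkable | $X\subseteq\{\mathsf I,\mathsf{Eq}\}$, $X\subseteq\{\mathsf B,\mathsf D,\mathsf{Eq}\}$ | consequence is not recursively enumerable |

The languages of [1–3] fall under the third line. Our calculi differ from those of [1] in that formulas carry labels, and they need no unessential names. Labels, like infinite renominations, are infinite objects, so effectiveness is claimed only in the fourth line.

The closest results on infinite substitutions concern two-valued predicates on total assignments. Keisler [4] proved completeness for infinite substitutions and infinite quantifiers without equality (see also [5]). Our case $\{\mathsf I,\mathsf B\}$ is its counterpart for partial data. With equality and single quantifiers there are the axiomatizations of Sain and Gyuris [6] for special semigroups of substitutions, and Ferenczi's representation theorems [7] for relativized models. Our case $\{\mathsf I,\mathsf{Eq}\}$ admits all renominations and uses full models. Németi and Sági [8] proved that the valid equation schemas of representable polyadic equality algebras form a $\Pi^1_1$-hard set. This is the precedent for our negative result on $\{\mathsf I,\mathsf B,\mathsf{Eq}\}$. For partial data the obstruction appears even without equality.

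The main difficulty is that two data may coincide for infinitely many separate reasons, while a finite derivation can record only finitely many. We overcome it by choosing the initial datum generically (Theorem 5) and by recoding infinite blocks of values (Theorem 6). All the notions needed are defined below.

## 1. Composition systems and languages

Fix a countably infinite set $V$ of names and a symbol $\bot$ for the absence of a value. For a nonempty set $A$ put $A_\bot=A\cup\{\bot\}$. A *nominative set*, or *datum*, is a function $d:V\to A_\bot$. The set of all data is ${}^VA$. Every function on $V$ is tacitly extended by $\bot\mapsto\bot$.

An *R-predicate* $Q$ is given by two subsets $T(Q)$ and $F(Q)$ of ${}^VA$, its truth and falsity domains. It is a *P-predicate* if they are disjoint.

**Basic compositions.** Negation, disjunction and predicate complement are defined by
$$T(\neg Q)=F(Q),\qquad F(\neg Q)=T(Q),$$
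$$T(Q\vee Q')=T(Q)\cup T(Q'),\qquad F(Q\vee Q')=F(Q)\cap F(Q'),$$
$$T({\sim}Q)={}^VA\setminus(T(Q)\cup F(Q)),\qquad F({\sim}Q)=\varnothing .$$
The predicate $Ex$ is true if $d(x)\ne\bot$ and false otherwise. The predicate $x\equiv y$ is true if $d(x)=d(y)$ in $A_\bot$ and false otherwise.

A *renomination* is any function $\sigma:V\to V\cup\{\bot\}$. For $s\in\{T,F\}$ we put $s(R_\sigma Q)=\{d\mid d\circ\sigma\in s(Q)\}$. We call $\sigma$ *finite* if it moves only finitely many names. The finite renominations are the extended renominations of [1].

Let $Z\subseteq V$. A datum $e$ is an $\exists^\circ Z$-*variant* of $d$ if $e=d$ outside $Z$. It is an $\exists Z$-*variant* if, in addition, $e(z)\in A$ for all $z\in Z$. For a quantifier $K$ of either kind,
$$T(KQ)=\{d\mid\text{some $K$-variant of $d$ is in }T(Q)\},$$
$$F(KQ)=\{d\mid\text{every $K$-variant of $d$ is in }F(Q)\}.$$
The ordinary quantifier $\exists x$ is $\exists\{x\}$.

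**Languages.** Formulas of $L(\varnothing)$ are built from predicate symbols $p,q,\dots$ (a countably infinite set) and atoms $Ex$ by $\neg,\vee,\sim,\exists x$ and finite renominations. For $X\subseteq\{\mathsf I,\mathsf B,\mathsf D,\mathsf{Eq}\}$, the language $L(X)$ also has all $R_\sigma$ if $\mathsf I\in X$, all $\exists Z$ if $\mathsf B\in X$, all $\exists^\circ Z$ if $\mathsf D\in X$, and the atoms $x\equiv y$ if $\mathsf{Eq}\in X$.

**Interpretations.** Fix a possibly empty set $V_T\subseteq V$ of unessential names such that $S=V\setminus V_T$ is infinite. An interpretation $J$ consists of a set $A$ and, for each $p$, an R-predicate $p_J$ whose values at $d$ depend only on $d|_S$. It determines a predicate $\Phi_J$ for every formula $\Phi$. Semantics **R** consists of all interpretations. Semantics **P** consists of those in which every $p_J$ is a P-predicate.

## 2. Logical consequence relations

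Let $\Gamma,\Delta$ be sets of formulas. A pair $(J,d)$ is a counter-model for $(\Gamma,\Delta)$ of the indicated type if, for all $\Phi\in\Gamma$ and $\Psi\in\Delta$:

- type $T$: $d\in T(\Phi_J)$ and $d\notin T(\Psi_J)$;
- type $F$: $d\notin F(\Phi_J)$ and $d\in F(\Psi_J)$;
- type $IR$: $d\in T(\Phi_J)$ and $d\in F(\Psi_J)$.

We write $\Gamma\models_*\Delta$ if the given semantics has no counter-model of type $*$. The relation $\models_{TF}$ is the intersection of $\models_T$ and $\models_F$. The two semantics thus give eight relations.

In [1], each name of $V_T$ is only required to be unessential separately.

**Statement 1.** *For $L(\varnothing)$, the two conventions on $V_T$ give the same relations.*

*Proof.* Our interpretations satisfy the convention of [1]. Conversely, let $(J,d_0)$ be a counter-model under that convention. Give $p$ at $d$ the values that $p_J$ has at $d|_S\cup d_0|_{V_T}$. This changes nothing at data differing from $d_0$ in finitely many names. The values of formulas of $L(\varnothing)$ at $d_0$ depend only on such data. ∎

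Fix a name $z$ and put $\Lambda={\sim}Ez$. Both domains of $\Lambda$ are empty. Put $-\Phi={\sim}(\Phi\vee\Lambda)$. The formula $\Phi\vee\Lambda$ has the same truth domain as $\Phi$ and an empty falsity domain, so
$$T((-\Phi)_J)={}^VA\setminus T(\Phi_J).$$
Define $\&,\to,\leftrightarrow,\forall x$ from $-,\vee,\exists x$ in the classical way. They act classically on truth domains.

We say that $d$ *satisfies* $\Phi$ if $d\in T(\Phi_J)$. A set $\Gamma$ is *satisfiable* if some $(J,d)$ satisfies all its members. The definitions immediately give the following.

**Statement 2.** *In either semantics, each of*
$$\Gamma\models_{IR}\varnothing,\qquad \Gamma\models_T\{\Lambda\},\qquad \Gamma\models_{TF}\{\Lambda\},\qquad \varnothing\models_F\{\neg\Phi\mid\Phi\in\Gamma\}$$
*is equivalent to the unsatisfiability of $\Gamma$.*

## 3. First-order sequent calculi

We define a calculus $C$ for each of the two semantics. The two versions differ in one closure condition. Separate signs for truth and falsity are standard in many-valued tableaux. The form of E-distribution and the use of Hintikka sets follow [1].

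**Terms and labels.** The *terms* are $\bot$ and the symbols $a_v,a_v^+$, where $a\in\mathbb R$ and $v\in V$. The index $a$ is the *row* of the term, and the terms $a_v^+$ are called *strict*. We abbreviate $0_v,0_v^+$ to $v,v^+$.

A *valuation* is a map $g$ from terms to $A_\bot$ such that
$$g(\bot)=\bot,\qquad g(a_v^+)\in A,\qquad g(a_v)\in\{\bot,g(a_v^+)\}.$$
A *label* is a map $\alpha$ from $V$ to terms. The initial label is $\iota(v)=v$. Variants of labels are defined like variants of data, with strict terms in place of elements of $A$.

There are three kinds of *assertions*. Their meaning under $(J,g)$ is:

- $s(\alpha,\Phi)$, where $s\in\{T,F\}$, means $g\circ\alpha\in s(\Phi_J)$;
- an at most countable set $G$ of equations $t\approx t'$ means that $g(t)=g(t')$ for all of them (a one-element set is identified with its equation);
- $\mathbf 1$ means $|A|=1$.

A *sequent* of $C$ is a finite set of assertions signed by $\vdash$ or $\dashv$. A pair $(J,g)$ *refutes* a set of signed assertions if its $\vdash$-assertions hold and its $\dashv$-assertions fail. A set with no refutation is *valid*.

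The *roots* of $(\Gamma,\Delta)$ are the following sets, where $\Phi$ ranges over $\Gamma$ and $\Psi$ over $\Delta$:
$$\Sigma_T=\{{\vdash}T(\iota,\Phi),\ {\dashv}T(\iota,\Psi)\},\qquad \Sigma_F=\{{\dashv}F(\iota,\Phi),\ {\vdash}F(\iota,\Psi)\},$$
$$\Sigma_{IR}=\{{\vdash}T(\iota,\Phi),\ {\vdash}F(\iota,\Psi)\}.$$
Every datum has the form $g\circ\iota$. Hence $\Gamma\models_*\Delta$ holds exactly when $\Sigma_*$ is valid.

**Closure conditions.** Let $\approx_\Sigma$ be the least equivalence on terms containing all equations that occur under $\vdash$ in $\Sigma$ and, if ${\vdash}\mathbf 1\in\Sigma$, all pairs of strict terms. Write $\alpha\approx_\Sigma\beta$ if $\alpha(v)\approx_\Sigma\beta(v)$ for every $v\in S$. A sequent $\Sigma$ is *closed* if one of the following holds:

- **C1.** It contains ${\vdash}s(\alpha,p)$ and ${\dashv}s(\beta,p)$ with $\alpha\approx_\Sigma\beta$.
- **C2.** It contains ${\dashv}\,t\approx t'$ with $t\approx_\Sigma t'$, or some strict term is $\approx_\Sigma$-equivalent to $\bot$.
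- **C3.** It contains ${\vdash}F(\alpha,{\sim}\Phi)$.
- **C4** (for **P** only). It contains ${\vdash}T(\alpha,p)$ and ${\vdash}F(\beta,p)$ with $\alpha\approx_\Sigma\beta$.

**Basic sequent forms.** The notation $\pi\Rightarrow\Pi_1\mid\Pi_2$ describes a form whose conclusion is a sequent $\Sigma$ containing the *principal* assertion $\pi$, and whose premises are the sequents $\Sigma\cup\Pi_i$. Below, $\varepsilon$ is a sign. A bar exchanges the two signs, or $T$ and $F$.

Decomposition forms:

| Principal assertion | Added in the premises |
|---|---|
| $\varepsilon s(\alpha,\neg\Phi)$ | $\varepsilon\bar s(\alpha,\Phi)$ |
| $\varepsilon s(\alpha,R_\sigma\Phi)$ | $\varepsilon s(\alpha\circ\sigma,\Phi)$ |
| $\varepsilon s(\alpha,\Phi\vee\Psi)$, where $\varepsilon s$ is ${\vdash}T$ or ${\dashv}F$ | $\varepsilon s(\alpha,\Phi)\mid\varepsilon s(\alpha,\Psi)$ |
| $\varepsilon s(\alpha,\Phi\vee\Psi)$, where $\varepsilon s$ is ${\dashv}T$ or ${\vdash}F$ | $\varepsilon s(\alpha,\Phi),\ \varepsilon s(\alpha,\Psi)$ |
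| ${\vdash}T(\alpha,{\sim}\Phi)$ | ${\dashv}T(\alpha,\Phi),\ {\dashv}F(\alpha,\Phi)$ |
| ${\dashv}T(\alpha,{\sim}\Phi)$ | ${\vdash}T(\alpha,\Phi)\mid{\vdash}F(\alpha,\Phi)$ |
| $\varepsilon F(\alpha,Ex)$ or $\bar\varepsilon T(\alpha,Ex)$ | $\varepsilon\ \alpha(x)\approx\bot$ |
| $\varepsilon T(\alpha,x\equiv y)$ or $\bar\varepsilon F(\alpha,x\equiv y)$ | $\varepsilon\ \alpha(x)\approx\alpha(y)$ |

The quantifier forms are $\varepsilon s(\alpha,K\Phi)\Rightarrow\varepsilon s(\beta,\Phi)$. A row is *fresh* if it is nonzero and does not occur in the conclusion.

- *Witness form*, for $\varepsilon s\in\{{\vdash}T,{\dashv}F\}$. Here $\beta=\alpha$ outside $Z$. On $Z$ we take $\beta(z)=a_z^+$ if $K=\exists Z$, and $\beta(z)=a_z$ if $K=\exists^\circ Z$, with $a$ fresh.
- *Instance form*, for $\varepsilon s\in\{{\dashv}T,{\vdash}F\}$. Here $\beta$ is any $K$-variant of $\alpha$.

The auxiliary forms are weakening and two forms without a principal assertion:

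- **Ed.** $\Rightarrow\ {\vdash}\,a_v\approx\bot\ \mid\ {\vdash}\,a_v\approx a_v^+$.
- **One.** $\Rightarrow\ {\vdash}\mathbf 1\ \mid\ {\dashv}\,a_v^+\approx a_w^+$, where $v\ne w$ and $a$ is fresh.

There is no cut on formulas. The form One reflects the fact that over a one-element set $A$, an infinite block has only one total assignment.

A sequent is *derivable* if it is the root of a finite tree built by these forms with closed leaves. An infinite set is *derivable* if some finite subset is.

The calculus $C_\omega$ has one more rule, in which $G$ is a set of equations between $\bot$ and terms of row $0$:
$$\frac{\Sigma,\ {\vdash}G\qquad\quad \Sigma,\ {\dashv}\,t\approx t'\quad\text{for each }(t\approx t')\in G}{\Sigma}\ (\omega).$$
The *$\omega$-derivable* sets form the least class of countable sets that contains the derivable ones and is closed under $(\omega)$.

**The main property of the forms.**

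**Theorem 1.** *Closed sequents are valid. If the conclusion of a form or of $(\omega)$ has a refutation, then so does one of its premises.*

*Proof.* If $(J,g)$ refutes $\Sigma$, then $t\approx_\Sigma t'$ implies $g(t)=g(t')$. This excludes C1, C2 and, in **P**, C4. Condition C3 is excluded because $F({\sim}Q)=\varnothing$.

For decomposition forms, instance forms, weakening, Ed and $(\omega)$, the same pair $(J,g)$ refutes a premise, by the definitions.

For a witness form, the principal assertion provides a $K$-variant $e$ of $g\circ\alpha$ with $e\in T(\Phi_J)$, respectively $e\notin F(\Phi_J)$. Redefine $g$ on the fresh row so that $g\circ\beta=e$.

For One, take the first premise if $|A|=1$. Otherwise redefine $g$ on the fresh row so that $a_v^+$ and $a_w^+$ get different values. ∎

**Construction of a model set.** The construction has two parameters, a set $W\subseteq V$ and a set $\mathcal L$ of labels. All terms except $v,v^+$ with $v\in V\setminus W$ are called *active*. A $K$-variant $\beta$ of a label is *admissible* if $\beta\in\mathcal L$ and $\beta(z)$ is active for every $z$ in the set $Z$ of $K$.

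**Theorem 2.** *Let $\Sigma_0$ be an underivable set in which finitely many rows occur. There is an underivable set $H\supseteq\Sigma_0$ such that:*

1. *for each principal assertion in $H$ of a decomposition or witness form, $H$ includes one of the sets $\Pi_i$ (with some nonzero row, in the witness case);*
2. *for each principal assertion in $H$ of an instance form, $H$ contains all its instances with admissible $\beta$;*
3. *for each active $a_v$, $H$ contains one of the alternatives of Ed.*

*Moreover, $H$ arises from $\Sigma_0$ by a well-ordered sequence of additions of these three kinds only.*

*Proof.* There are $\mathfrak c=2^{\aleph_0}$ possible requirements, counting each instance separately. List them in a sequence of length $\mathfrak c$ in which each occurs cofinally often.

At a given stage, treat the listed requirement if its principal assertion is already present, or if it is of kind 3. Each earlier step introduced at most countably many rows, so a fresh row exists. Some alternative $\Pi_i$ keeps the current set underivable. Otherwise weakening would give a single finite subset $\Sigma$ of the current set, containing the principal assertion if there is one, with all $\Sigma\cup\Pi_i$ derivable. Then $\Sigma$ would be derivable. Add such a $\Pi_i$.

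At limit stages and at the end take unions. These are underivable because derivability depends on finite subsets. ∎

We call $H$ a *model set* over $\Sigma_0$.

**The soundness theorem.** For type $TF$, "the root is derivable" will mean that both $\Sigma_T$ and $\Sigma_F$ are derivable, and likewise for $\omega$-derivability. Induction on derivations, using Theorem 1, gives the following.

**Theorem 3 (soundness).** *For every $X$ and each of the eight relations, if the root of $(\Gamma,\Delta)$ is derivable or $\omega$-derivable, then $\Gamma\models_*\Delta$.*

## 4. Existence of counter-models. The completeness theorem

Let $H$ be a model set containing a root $\Sigma_*$, where $*\in\{T,F,IR\}$. Each equivalence $t\approx_Ht'$ already holds in a finite subset of $H$, and no such subset is closed.

Let $A$ be the set of $\approx_H$-classes of active strict terms. Then $1\le|A|\le\mathfrak c$. By Ed, each active term is equivalent to $\bot$ or to an active strict term, and by C2 it is not equivalent to both. Let $g(t)$ be $\bot$ in the first case and the class of $t$ in the second. This is a valuation on the active terms, and
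$$g(t)=g(t')\iff t\approx_Ht'\qquad(t,t'\text{ active}).\tag{1}$$

We say that $(\alpha,\Phi)$ *occurs* if some $\varepsilon s(\alpha,\Phi)$ belongs to $H$. Suppose that $\mathcal L$ contains $\iota$ and all occurring labels. A *realization* of $H$ is a map $\alpha\mapsto d_\alpha$ from $\mathcal L$ to ${}^VA$ with the following properties.

- **M1.** If $(\alpha,\Phi)$ occurs and $\Phi$ is $Ex$ or $x\equiv y$, then for each name $v$ of this atom, $\alpha(v)$ is active and $d_\alpha(v)=g(\alpha(v))$.
- **M2.** If $(\alpha,R_\sigma\Phi)$ occurs, then $d_{\alpha\circ\sigma}=d_\alpha\circ\sigma$.
- **M3.** If $(\alpha,K\Phi)$ occurs, then the data $d_\beta$, for admissible $K$-variants $\beta$ of $\alpha$, are exactly the $K$-variants of $d_\alpha$.
- **M4.** If $(\alpha,p)$ and $(\beta,p)$ occur and $d_\alpha|_S=d_\beta|_S$, then $\alpha\approx_\Sigma\beta$ for some *finite* $\Sigma\subseteq H$.

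**Theorem 4.** *If $H$ has a realization, then $(\Gamma,\Delta)$ has a counter-model of type $*$ in the semantics of the calculus.*

*Proof.* For $s\in\{T,F\}$ put
$$s(p_J)=\{d\mid d|_S=d_\alpha|_S\text{ for some }{\vdash}s(\alpha,p)\in H\}.$$
For the calculus of **P**, these two domains are disjoint by M4 and C4. We show by induction on $\Phi$ that
$${\vdash}s(\alpha,\Phi)\in H\ \Rightarrow\ d_\alpha\in s(\Phi_J),\qquad {\dashv}s(\alpha,\Phi)\in H\ \Rightarrow\ d_\alpha\notin s(\Phi_J).$$

For $\Phi=p$, the first implication is the definition, and the second follows from M4 and C1. For $Ex$ and $x\equiv y$, the set $H$ contains the corresponding signed equation, and we use M1, (1) and C2.

For $\neg,\vee,\sim$ and $R_\sigma$, each alternative of a decomposition form implies its principal assertion. For $R_\sigma$ this uses M2. The case ${\vdash}F(\alpha,{\sim}\Psi)$ is excluded by C3, and the case ${\dashv}F(\alpha,{\sim}\Psi)$ is trivial.

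Let $\Phi=K\Psi$. A witness label $\beta$ in $H$ is admissible, so by M3 the datum $d_\beta$ is the required variant of $d_\alpha$. In the instance case, every variant of $d_\alpha$ is $d_\beta$ for an admissible $\beta$, and the corresponding instance belongs to $H$.

Since $\Sigma_*\subseteq H$, the pair $(J,d_\iota)$ is a counter-model. ∎

**Languages with infinite renominations.** We distinguish two cases:

(a) $X\subseteq\{\mathsf I,\mathsf{Eq}\}$;  (b) $\mathsf B\in X\subseteq\{\mathsf I,\mathsf B\}$.

In both, $\mathcal L$ is the set of all labels. The set $\Sigma_0$ will consist of the root, possibly with some signed sets of equations.

To each occurrence $o$ of a subformula in $\Gamma\cup\Delta$ assign a function $h_o$ on $V$, its *shape*. A whole formula has the identity shape. Passing inside $\neg,\vee,\sim$ leaves the shape unchanged. Passing inside $R_\sigma$ replaces $h$ by $h\circ\sigma$. Passing inside $\exists Z$ replaces the values at $z\in Z$ by distinct new symbols, called *slots*. In case (a) each shape has finitely many slots.

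By induction on the construction of $H$, whenever $(\alpha,\Phi)$ occurs,
$$\alpha=\theta\circ h_o\tag{2}$$
for some occurrence $o$ of $\Phi$ and some map $\theta$ that fixes $V\cup\{\bot\}$ and sends slots to active strict terms.

Take two occurrences $o,o'$, possibly equal, and rename the slots of the second shape apart from those of the first. Let $\asymp$ be the equivalence generated by the pairs $(h_o(v),h_{o'}(v))$, $v\in S$. Define the set $G(o,o')$ to consist of

- the equations $u\approx w$, for distinct $u,w\in V\cup\{\bot\}$ with $u\asymp w$;
- the equations $u\approx u^+$, for names $u$ that are $\asymp$-equivalent to a slot.

These sets depend only on $\Gamma\cup\Delta$. They record what the initial datum must satisfy for two labels of the given shapes to denote the same datum on $S$.

**Statement 3.** *Let $g$ be extended to a valuation of all terms. Suppose that:*

*(i) if $o$ is an occurrence of $Ex$ or $x\equiv y$, $v$ is a name of this atom and $h_o(v)\in V$, then $h_o(v)\in W$;*

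*(ii) if $G(o,o')$ holds under $g$, then all its names lie in $W$, and all its equations belong to $\approx_\Sigma$ for a single finite $\Sigma\subseteq H$;*

*(iii) in case (b), distinct strict terms are not $\approx_H$-equivalent.*

*Then $d_\alpha=g\circ\alpha$ is a realization.*

*Proof.* M1 follows from (2) and (i), and M2 is immediate. M3 holds because $g$ maps the active strict terms onto $A$.

For M4, write $\alpha=\theta\circ h_o$ and $\beta=\theta\circ h_{o'}$. A single $\theta$ suffices, since the slots have been renamed apart. Suppose $g\circ\alpha=g\circ\beta$ on $S$. Then $g\circ\theta$ is constant on $\asymp$-classes. It takes values in $A$ on slots, so $G(o,o')$ holds under $g$. Take $\Sigma$ from (ii).

Consider a pair $(h_o(v),h_{o'}(v))$ with $v\in S$. If it contains no slot, then $\alpha(v)\approx_\Sigma\beta(v)$ already. If it contains a slot, its other member is not $\bot$. If that member is a name $u$, then $u\approx u^+$ belongs to $G(o,o')$, so $u\in W$. Thus for every pair containing a slot, $\alpha(v)$ and $\beta(v)$ are active, and $\alpha(v)\approx_H\beta(v)$ by (1). It remains to obtain all these equivalences from one finite set.

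In case (a) there are finitely many slots, and the names paired with a given slot are pairwise $\approx_\Sigma$-equivalent. So it suffices to secure one equivalence for each pair of slots that arises, and one for each slot paired with a name. A finite enlargement of $\Sigma$ within $H$ does this.

In case (b), (iii) gives $\alpha(v)=\beta(v)$ for a pair of slots. If a name $u$ is paired with a slot $k$, then $u^+\approx_\Sigma u\approx_H\theta(k)$. Hence $\theta(k)=u^+$ by (iii), and $\Sigma$ itself suffices. ∎

**Theorem 5.** *Let $X\subseteq\{\mathsf I,\mathsf{Eq}\}$ or $X\subseteq\{\mathsf I,\mathsf B\}$, and let $\Gamma,\Delta$ be at most countable sets of formulas of $L(X)$. A counter-model of type $*$ exists under each of the following assumptions:*

1. *$\Gamma,\Delta$ are finite and $\Sigma_*$ is not derivable;*
2. *$\Sigma_*$ is not $\omega$-derivable;*
3. *$X\subseteq\{\mathsf{Eq}\}$ and $\Sigma_*$ is not derivable.*

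*Proof.* By Theorem 4 it suffices to arrange (i)–(iii).

In case (b), the sets $H$ constructed below do not contain ${\vdash}\mathbf 1$, and all their $\vdash$-equations have the form $t\approx\bot$ or $a_v\approx a_v^+$. A chain of such equations between distinct strict terms must pass through $\bot$, contrary to C2. So (iii) holds throughout.

*Part 1.* There are finitely many sets $G(o,o')$. Let $W$ consist of the names required by (i) and the names in those sets $G(o,o')$ that are finite. Then $W$ is finite. Build $H$ over $\Sigma_*$.

We extend $g$ so that every infinite $G(o,o')$ fails. Treat these sets one at a time. At each step only finitely many names have received a value in $A_\bot$, so the current set has an equation containing a name $u$ that has not.

- If the equation is $u\approx u^+$, put $g(u)=\bot$.
- Otherwise it relates $u$ to some $w\ne u$. Put $g(w)=\bot$ if $g(w)$ is not yet set, and choose $g(u)\in A_\bot\setminus\{g(w)\}$. This is possible even when $|A|=1$.

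Give all remaining names the value $\bot$. For inactive $u$, put $g(u^+)=g(u)$ if $g(u)\ne\bot$, and choose $g(u^+)\in A$ arbitrarily otherwise.

Now any $G(o,o')$ that holds under $g$ is finite and contains only active terms. Hence (ii) follows from (1).

*Part 2.* There are at most countably many sets $G=G(o,o')$. In case (a) put $G'=G$. In case (b) obtain $G'$ by replacing every equation $u\approx w$ of the first kind by the two equations $u\approx\bot$ and $w\approx\bot$.

Starting from $\Sigma_*$, apply $(\omega)$ backwards to each $G'$ in turn, always choosing a premise that is not $\omega$-derivable. The union $\Sigma_0$ of the chosen premises has no derivable finite subset. Build $H$ over $\Sigma_0$ with $W=V$. Then (i) is trivial.

Suppose $G$ holds under $g$. Then $G'$ holds too. Indeed, in case (b), $g(u)=g(w)\ne\bot$ with $u\ne w$ would give $u^+\approx_Hw^+$, contrary to (iii). By (1) and C2, no equation of $G'$ occurs under $\dashv$ in $H$. So the premise chosen for $G'$ was the one with ${\vdash}G'$, and (ii) holds with $\Sigma=\{{\vdash}G'\}$.

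*Part 3.* Every shape differs from the identity at finitely many names, so every $G(o,o')$ is finite. Build $H$ over $\Sigma_*$ with $W=V$. Then (i) is trivial and (ii) follows from (1). ∎

**Languages with block quantifiers, data quantifiers and equality.** Here the realization need not come from a valuation.

**Theorem 6.** *Let $X\subseteq\{\mathsf B,\mathsf D,\mathsf{Eq}\}$, and let $\Gamma,\Delta$ be finite sets of formulas of $L(X)$. If $\Sigma_*$ is not derivable, then there is a counter-model of type $*$.*

*Proof.* The set $S$ and the sets $Z$ in the quantifiers of $\Gamma\cup\Delta$ generate a finite Boolean algebra of subsets of $V$. Let $U$ be the finite set consisting of

- the members of the finite atoms of this algebra;
- the names in the subformulas $Ex$ and $x\equiv y$;
- the names moved by the renominations in $\Gamma\cup\Delta$, and their images other than $\bot$.

Removing $U$ from the infinite atoms partitions $V\setminus U$ into infinite sets $Y_1,\dots,Y_m$. Each $Y_j$ is contained in or disjoint from $S$, and likewise for each $Z$. Each renomination in $\Gamma\cup\Delta$ is the identity on every $Y_j$ and maps $U$ into $U\cup\{\bot\}$.

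A *pure tuple* on $Y_j$ is either a map $v\mapsto a_v$ or a *strict* map $v\mapsto a_v^+$, for a fixed row $a$. There are $\mathfrak c$ tuples of each kind. Let $\mathcal L$ consist of the labels whose restriction to every $Y_j$ is pure, and let $W=V$.

Apply One to $\Sigma_*$, choose an underivable premise, and build $H$ over it. All labels of $H$ lie in $\mathcal L$, because $\iota\in\mathcal L$ and $\mathcal L$ is closed under the relevant renominations and witness steps. If $|A|=1$, then ${\vdash}\mathbf 1\in H$, since the other premise of One supplies two inequivalent strict terms.

There are exactly $\mathfrak c$ maps $Y_j\to A_\bot$ that take the value $\bot$ somewhere. There are exactly $\mathfrak c$ maps $Y_j\to A$ if $|A|\ge2$, and one if $|A|=1$. Hence we can choose a function $f_j$ that sends

- the non-strict pure tuples bijectively onto the maps that take the value $\bot$;
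- the strict pure tuples onto $A^{Y_j}$, bijectively if $|A|\ge2$.

For $\alpha\in\mathcal L$ define
$$d_\alpha|_U=g\circ\alpha|_U,\qquad d_\alpha|_{Y_j}=f_j(\alpha|_{Y_j}).$$

M1 and M2 follow from the choice of $U$.

For M3, an admissible variant is chosen independently at each name of $Z\cap U$ and on each $Y_j\subseteq Z$. At a name, strict terms yield exactly $A$ and arbitrary terms yield exactly $A_\bot$. On $Y_j$, strict pure tuples yield exactly $A^{Y_j}$ and arbitrary pure tuples yield exactly $A_\bot^{Y_j}$. This proves M3 for both kinds of quantifiers.

For M4, let $d_\alpha|_S=d_\beta|_S$. By (1), $\alpha(v)\approx_H\beta(v)$ at the finitely many names of $S\cap U$. On each $Y_j\subseteq S$, either the two tuples are identical, or both are strict and ${\vdash}\mathbf 1\in H$. So a finite subset of $H$ gives $\alpha\approx_\Sigma\beta$. Theorem 4 now applies. ∎

**The completeness theorem.** Apply Theorems 5 and 6 to the root, or to both roots for type $TF$. Together with Theorem 3 this gives our main result.

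**Theorem 7 (completeness).** *Let $\models_*$ be any of the eight relations, and let $\Gamma,\Delta$ be at most countable sets of formulas of $L(X)$.*

1. *Suppose $\Gamma,\Delta$ are finite and $X$ is contained in $\{\mathsf I,\mathsf{Eq}\}$, $\{\mathsf I,\mathsf B\}$ or $\{\mathsf B,\mathsf D,\mathsf{Eq}\}$. Then $\Gamma\models_*\Delta$ if and only if the root is derivable.*
2. *Suppose $X$ is contained in $\{\mathsf I,\mathsf{Eq}\}$ or $\{\mathsf I,\mathsf B\}$. Then $\Gamma\models_*\Delta$ if and only if the root is $\omega$-derivable.*
3. *Suppose $X\subseteq\{\mathsf{Eq}\}$. Then $\Gamma\models_*\Delta$ if and only if the root is derivable.*

## 5. The limits of completeness. Effective calculi

We show that no restriction on $X$ in Theorem 7 can be relaxed. By Statement 2 it suffices to study unsatisfiability. The models below use total single-valued basic predicates, and the unsatisfiability arguments hold in **R**. So the results apply to all eight relations.

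**Theorem 8.** *If $X\not\subseteq\{\mathsf{Eq}\}$, then $L(X)$ has a countable unsatisfiable set whose finite subsets are all satisfiable. Hence no sound calculus whose derivations use only finitely many of the given formulas is complete for countable sequents.*

*Proof.* If $\mathsf I\in X$, let $\sigma$ be any renomination that moves infinitely many names of $S$, and take
$$\{-Ev\mid v\in V\}\cup\{R_\sigma p,\,-p\}.$$
The first group forces $d$ to be empty. Then $d\circ\sigma=d$, so the set is unsatisfiable. For a finite subset, choose a moved $v\in S$ whose formula $-Ev$ is absent. Let $d$ be defined only at $v$, and interpret $p$ as $\neg Ev$.

If $\mathsf B\in X$, take $\{Ev\mid v\in V\}\cup\{p,\,-\exists V p\}$. This is unsatisfiable, since a total datum is its own $\exists V$-variant. For a finite subset, choose $v\in S$ with $Ev$ absent. Let $d$ be undefined only at $v$, and interpret $p$ as $\neg Ev$.

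If $\mathsf D\in X$, take
$$\{-\exists^\circ V(p\,\&\,Ev)\mid v\in S\}\cup\{\exists^\circ V(p\,\&\,q),\ \exists^\circ V(p\,\&-q)\}.$$
The first group makes all data satisfying $p$ empty on $S$, so $q$ cannot distinguish them. For a finite subset, let $p$ say that the finitely many listed names $v$ are undefined, and let $q$ be $Ew$ for another $w\in S$. ∎

The next theorem uses a fixed countable, effectively numbered stock of formulas. Call a calculus *analytical* if its derivations can be coded by subsets of $\mathbb N$ so that the relation "$Y$ codes a derivation of the recursive sequent with index $i$" is definable in second-order arithmetic. This covers $C$ and $C_\omega$, because a derivation is a countable well-founded tree using countably many rows.

**Theorem 9.** *Let $\mathsf D\in X$ or $\{\mathsf B,\mathsf{Eq}\}\subseteq X$. To each sentence $\varphi$ of second-order arithmetic one can effectively assign a recursive set $\Gamma_\varphi$ of formulas of $L(X)$ that is unsatisfiable exactly when $\varphi$ is true. If also $\mathsf I\in X$, then $\Gamma_\varphi$ can be taken finite.*

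*Consequently, no analytical calculus is sound and complete for the countable sequents of $L(X)$. If $\mathsf I\in X$, the same holds for finite sequents.*

*Proof. Coding.* List $S$ without repetition as $u$, $x_i$, $z_{k,n}$ ($i,k,n\in\mathbb N$), and put $Z_k=\{z_{k,n}\mid n\in\mathbb N\}$. The letters $x,y$ stand for names $x_i$.

If $\mathsf D\in X$, let $\mathsf Q=\exists^\circ$ and $\mathrm{mk}(z)=Ez$. Otherwise let $\mathsf Q=\exists$ and $\mathrm{mk}(z)=-(z\equiv u)$. Write $\forall Z_k$ for $-\mathsf QZ_k-$. A datum *codes in* $Z_k$ the set of those $n$ for which it satisfies $\mathrm{mk}(z_{k,n})$. If $d(u)\in A$ and $|A|\ge2$, then:

(†) Every subset of $\mathbb N$ is coded in $Z_k$ by some $\mathsf QZ_k$-variant of $d$, and the empty set is coded by exactly one.

For $Y\subseteq S$, satisfaction of $\mathsf Q(V\setminus Y)\,p$ depends only on $d|_Y$, and by choosing $p_J$ it can be made any property of $d|_Y$. Using distinct predicate symbols and finite renominations, we thus obtain formulas
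$$\mathrm{zero}(x),\quad \mathrm{eq}(x,y),\quad \mathrm{suc}(x,y),\quad \mathrm{add}(x,y,y'),\quad \mathrm{mul}(x,y,y')$$
that behave as classical relation symbols on $A$. In the same way we obtain formulas $m_k(x)$ that express arbitrary properties of $(d(x),d|_{Z_k})$.

*Axioms.* Let $\mathrm{Ar}$ say that $\mathrm{eq}$ is a congruence for the other four relations, and that on the quotient they are the graphs of the operations of a model of Robinson arithmetic. Let $\mathrm{Num}_n(x)$ say that $x$ is reached from a zero by $n$ steps of $\mathrm{suc}$.

Suppose the set variables of $\varphi$ have indices at most $r$. Let $\Theta$ consist of $Eu$, $\mathrm{Ar}$, the formulas
$$\forall x\,\forall Z_k\big(\mathrm{Num}_n(x)\to(m_k(x)\leftrightarrow\mathrm{mk}(z_{k,n}))\big)\qquad(k\le r,\ n\in\mathbb N),\tag{3}$$
and the formula
$$\forall x\big(\mathsf QZ_0(\Xi\,\&\,q)\ \&\ \mathsf QZ_0(\Xi\,\&-q)\big),\qquad\text{where }\ \Xi=\forall y\,(m_0(y)\to\mathrm{eq}(y,x)).\tag{4}$$

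The set $\Theta$ is satisfiable. Take $A=\mathbb N$ with the usual arithmetic, and $d(u)=0$. Call a name *marked* if it is defined (when $\mathsf Q=\exists^\circ$) or has a nonzero value (when $\mathsf Q=\exists$). Let $m_k(x)$ say that $z_{k,d(x)}$ is marked, and let $q$ say that some name of $Z_0$ is marked. Codes of $\{d(x)\}$ and of $\varnothing$ witness (4).

*Standardness.* Take any model of $\Theta$, and suppose some value of $x$ satisfies no $\mathrm{Num}_n(x)$. Consider a variant satisfying $\Xi$ for this value. Then $m_0(y)$ fails at every numeral value of $y$, so by (3) the variant codes $\varnothing$. By (†), the two witnesses in (4) are the same datum. This datum satisfies both $q$ and $-q$, which is impossible. So every element is a numeral value, and the quotient by $\mathrm{eq}$ is isomorphic to $\mathbb N$.

Write $\varphi$ in relational form. Translate number quantifiers by $\exists x_i$, the existential quantifier on the $k$-th set variable by $\mathsf QZ_k$, membership by $m_k$, equality by $\mathrm{eq}$, and negation by $-$. By (3), (†) and induction on subformulas, a model of $\Theta$ satisfies the translation $\varphi^*$ exactly when $\varphi$ is true. Put $\Gamma_\varphi=\Theta\cup\{-\varphi^*\}$.

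*The finite version.* Let $\mathsf I\in X$. Let $\sigma_k$ send each $z_{k,n}$ to $z_{k,n+1}$ and fix the other names. Replace (3) by the following formulas, for $k\le r$:
$$\forall x\,\forall Z_k\big(\mathrm{zero}(x)\to(m_k(x)\leftrightarrow\mathrm{mk}(z_{k,0}))\big),$$
$$\forall x\,\forall y\,\forall Z_k\big(\mathrm{suc}(x,y)\to(m_k(y)\leftrightarrow R_{\sigma_k}m_k(x))\big).$$
They hold in the model above. If $e$ is a $\mathsf QZ_k$-variant of a datum, then so is $e\circ\sigma_k$. Hence they imply (3) by induction on $n$.

Finally, a sound and complete analytical calculus would make truth in second-order arithmetic definable in second-order arithmetic. This contradicts Tarski's undefinability theorem. ∎

The sets $X$ omitted from part 1 of Theorem 7 are exactly the five that contain $\{\mathsf I,\mathsf D\}$ or $\{\mathsf I,\mathsf B,\mathsf{Eq}\}$. Those omitted from part 2 are exactly the ten that contain $\mathsf D$ or $\{\mathsf B,\mathsf{Eq}\}$. Thus Theorems 8 and 9 cover all the remaining cases.

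**Effective calculi.** Let $V=\mathbb N$ and $V_T=\varnothing$. A formula is *Presburger-presented* if its sets $Z$ and the graphs of its renominations are given by first-order formulas over $(\mathbb N,+)$. This includes finite renominations, shifts, interleavings and deletions of arithmetic progressions. Already the basic logic of quasiary predicates is undecidable [9], so recursive enumerability is the natural goal.

**Theorem 10.** *For each of the eight relations, consequence between finite sets of Presburger-presented formulas of $L(X)$ is recursively enumerable if and only if $X\subseteq\{\mathsf I,\mathsf{Eq}\}$ or $X\subseteq\{\mathsf B,\mathsf D,\mathsf{Eq}\}$.*

*Proof.* Call a label $\alpha$ *definable* if it uses finitely many rows and, for each row $a$, the relations $\alpha(v)=a_w$ and $\alpha(v)=a_w^+$ between $v$ and $w$ are Presburger definable. Restrict $C$ to definable labels and single equations. After renaming rows by natural numbers, a restricted derivation has a finite description. Its side conditions and closure conditions are decidable, because Presburger arithmetic is.

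In Theorem 5, part 1, case (a), every label introduced has the form (2) with finitely many slots. In Theorem 6, every label is pure on finitely many definable sets that cover a cofinite part of $V$. All these labels are definable. So both proofs, including the construction in Theorem 2, remain valid with derivability in the restricted calculus throughout. That calculus is therefore complete, which proves sufficiency.

Every other $X$ contains $\{\mathsf I,\mathsf D\}$ or $\{\mathsf I,\mathsf B\}$. In the first case apply Theorem 9 with $u=0$, $x_i=2i+1$ and $z_{k,n}=2^{k+1}(2n+1)$. All formulas of $\Gamma_\varphi$ are then Presburger-presented.

In the second case take a Presburger definable function $f:\mathbb N\to\mathbb N$ such that $f(0)=0$ and the set
$$M=\{n\mid f^i(n)=0\text{ for some }i\}$$
is not recursive. It is obtained from a two-counter machine with undecidable halting problem [10]. If the machine has $m$ states, code state $j<m$ with counters $a,b$ by $m2^a3^b+j$. Let $f$ perform one step, and let it send halting configurations and numbers below $m$ to $0$.

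Put $y_i=2i$, $y_i'=2i+1$ and $Y=\{y_i\mid i\in\mathbb N\}$. Let $\sigma,\tau$ fix all $y_i$, with $\sigma(y_i')=y_i$ and $\tau(y_i')=y_{f(i)}$. Let $\rho_i$ be the constant renomination with value $y_i$. For $n>0$ put $\Phi_n=R_{\rho_n}q\ \&-R_{\rho_0}q$ and
$$\Gamma_n=\big\{\exists Y\,\Phi_n,\ \ -\exists Y-\big(\Phi_n\to(R_\sigma p\ \&-R_\tau p)\big)\big\}.$$

Let $n\in M$. Take $A=\{0,1\}$, let $q$ say $d(0)=1$, and let $p$ say that $d(y_i')=d(y_i)$ for all $i$. The first formula of $\Gamma_n$ holds. Any $d$ satisfying $\Phi_n$ has $d(y_n)\ne d(y_0)$, so $d(y_i)\ne d(y_{f(i)})$ for some $i$. Then $d\circ\sigma$ satisfies $p$ and $d\circ\tau$ does not. Hence $\Gamma_n$ is satisfiable.

Let $n\notin M$, and suppose $\Gamma_n$ is satisfied. Let $e$ witness its first formula. Define a variant $d$ by $d(y_i)=e(y_0)$ for $i\in M$ and $d(y_i)=e(y_n)$ for $i\notin M$. It satisfies $\Phi_n$. Since $i\in M$ exactly when $f(i)\in M$, we have $d\circ\sigma=d\circ\tau$. This contradicts the second formula.

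Thus $\Gamma_n$ is unsatisfiable exactly when $n\notin M$. The set $M$ is recursively enumerable and not recursive, so its complement is not recursively enumerable. ∎

## Conclusion

For finite sequents, the completeness theorem of [1] extends to any two of the three features: infinite renominations, block quantifiers and equality. For all three together, no analytical calculus is sound and complete. Data quantifiers can be added exactly when renominations remain finite. The same sequent forms serve all the positive cases and all eight consequence relations.

For countable sequents, finite derivations suffice exactly for $L(\varnothing)$ and $L(\{\mathsf{Eq}\})$. One $\omega$-rule gives completeness for $L(\{\mathsf I,\mathsf{Eq}\})$ and $L(\{\mathsf I,\mathsf B\})$, and among the sixteen languages no analytical calculus goes further.
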